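# Monotone equilibrium problems in ℝⁿ have the same orders of well-posedness as convex minimization problems

Claude

*Autonomous unpublished manuscript*

**MSC:** 49K40, 47H05, 90C31, 26B25

**Keywords:** Equilibrium problem; Well-posedness; Monotone map; Hölder order

**Abstract.** Consider a monotone equilibrium problem on a convex body of $\mathbb R^n$, upper semicontinuous in the first variable, convex and lower semicontinuous in the second, together with all its linear perturbations. We construct one extended-valued convex function whose linear perturbations are well-posed for exactly the same parameters. At every parameter they also have the same Hölder order of well-posedness in the variational inequality sense, orders being capped at 1. The cap cannot be removed.

The result rests on a two-sided comparison of a bounded monotone map with a convex gradient. It is uniform in the point and the direction, and holds up to a regularization over larger scales and a factor $\exp(C\sqrt{\log(1/\epsilon)})$.

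We also bound the whole derivative of a bounded monotone map, skew part included, by the Hessian of a Lipschitz convex function. This gives a one-sided comparison, up to constants only, for both notions of well-posedness of Bianchi, Kassay and Pini.

## 1. Introduction

An equilibrium problem (EP) is specified by a set $D$ and a function $f:D\times D\to\mathbb R$ vanishing on the diagonal. It asks for $a\in D$ with $f(a,b)\ge0$ for all $b\in D$. Bianchi, Kassay and Pini [3] studied it through two families of approximate solutions, which for $D\subset\mathbb R^n$ read

$$\epsilon\text{-argmin}(EP)=\{a\in D: f(a,b)\ge-\epsilon\ \ \forall b\in D\},$$
$$E(\epsilon)=\{a\in D: f(a,b)\ge-\epsilon|b-a|\ \ \forall b\in D\}.$$

**Definition 1** (See [3, Theorem 1 and Definition 6]). A solvable EP, upper semicontinuous in the first variable, is $T_{opt}$*-well-posed* if $\operatorname{diam}(\epsilon\text{-argmin}(EP))\to0$ as $\epsilon\downarrow0$. It is $T_{vi}$*-well-posed* if $\operatorname{diam}E(\epsilon)\to0$.

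Both notions descend from optimization [9,15]. On a compact domain both amount to uniqueness of the solution [3, Corollary 3], and we then simply say *well-posed*. What remains is to know for which data uniqueness holds, and how fast the diameters shrink.

Throughout, $D\subset\mathbb R^n$ is compact and convex with nonempty interior, and:

- **(A1)** $f(a,a)=0$ and $f(a,b)+f(b,a)\le0$ for all $a,b\in D$;
- **(A2)** $f(\cdot,b)$ is upper semicontinuous, and $f(a,\cdot)$ is convex and lower semicontinuous.

This covers continuous convex–concave saddle point problems and continuous monotone variational inequalities. For $p\in\mathbb R^n$, let $EP_p$ be the problem given by $f(a,b)-\langle p,b-a\rangle$, and let $E_p(\epsilon)$ be its set $E(\epsilon)$.

By an *objective* we mean a proper lower semicontinuous convex function $h$ with $\operatorname{dom}h\subset D$. The problem $OP_p$ of minimizing $h-\langle p,\cdot\rangle$ is $EP_p$ for $h(b)-h(a)$ on $\operatorname{dom}h$.

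**Definition 2.** The *moduli* and the *order* of well-posedness at $p$ are

$$\alpha_f(p,\epsilon)=\operatorname{diam}(\epsilon\text{-argmin}(EP_p)),\qquad \beta_f(p,\epsilon)=\operatorname{diam}E_p(\epsilon),$$
$$\theta_f(p)=\sup\{\gamma\in[0,1]:\ \beta_f(p,\epsilon)=O(\epsilon^\gamma)\text{ as }\epsilon\downarrow0\}.$$

The *regularized modulus* is $\hat\beta_f(p,\epsilon)=\epsilon+\sup_{r\ge\epsilon}(\epsilon/r)\beta_f(p,r)$. For an objective we write $\alpha_h,\beta_h,\theta_h,\hat\beta_h$.

The authors of [3] asked how far the theory for EP is a generalization of the known ones. A sharp form of this question is whether equilibrium problems can display a pattern $p\mapsto\theta_f(p)$ that no optimization problem displays. Our main result (Theorem 4) says that under (A1)–(A2) they cannot:

> There is one objective $h$ such that, for every $p\in\mathbb R^n$, $EP_p$ is well-posed if and only if $OP_p$ is, and $\theta_f(p)=\theta_h(p)$.

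The closest earlier work concerns the points where a monotone map is multivalued. Zajíček covered them by countably many Lipschitz hypersurfaces [18], and by d.c. hypersurfaces in the case of subdifferentials [19]. Veselý [17] refined the first result, and Alberti and Ambrosio [1] developed the fine regularity theory. These results bound exceptional sets, but do not match a given monotone map with a convex function. The representations of Krauss [14] and Ghoussoub [11] use functions of twice as many variables. Asplund's decomposition [2,4] extracts a subdifferential but leaves an uncontrolled remainder.

In Section 2 we express the moduli through second differences of the solution map. In Section 3 we bound the derivative of a bounded monotone map by a convex Hessian (Theorem 1), and deduce upper bounds for both moduli (Corollary 1). The convex function found there may be very singular where the monotone map is regular. Removing this excess at all points and scales at once is the main step, carried out in Section 4 (Theorem 2).

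Section 5 compares the regularized moduli up to a subpolynomial factor (Theorem 3) and proves Theorem 4. Two examples mark its limits: orders above 1 cannot be matched, and for $T_{opt}$ the comparison is only an inequality.

## 2. Well-posedness under linear perturbations

Let $B$ be the closed unit ball. Unless stated otherwise, $C$ denotes constants depending only on $n$. A *monotone map* is a set-valued map $S$ on $\mathbb R^n$, with nonempty values, such that $\langle a-b,p-q\rangle\ge0$ whenever $a\in S(p)$ and $b\in S(q)$. It is locally bounded, and it is single-valued and continuous outside a null set [1]. We put $\beta_S(p,\epsilon)=\operatorname{diam}S(p+\epsilon B)$ and define $\hat\beta_S,\theta_S$ as in Definition 2.

**Lemma 1.** *The solution sets $S(p)$ of $EP_p$ form a monotone map with closed graph, and $E_p(\epsilon)=S(p+\epsilon B)$. If $a,a'\in\epsilon\text{-argmin}(EP_p)$, $b\in S(p+\xi)$ and $b'\in S(p-\xi)$, then*

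$$\langle a-a',\xi\rangle\le\langle b-b',\xi\rangle+2\epsilon.\tag{2.1}$$

*The same holds for $OP_p$, with $S=\partial h^*$ and $\epsilon\text{-argmin}(OP_p)=\partial_\epsilon h^*(p)$.*

**Proof.** Solutions exist by Ky Fan's inequality, and the graph is closed by upper semicontinuity. For $a,b$ as above,

$$0\ge f(a,b)+f(b,a)\ge\langle a-b,\xi\rangle-\epsilon.$$

This gives (2.1) and, for $\epsilon=0$, monotonicity. A point $a$ lies in $E_p(\epsilon)$ exactly when it minimizes $f(a,\cdot)-\langle p,\cdot\rangle+\epsilon|\cdot-a|$ on $D$. By the subdifferential sum rule, this means $a\in S(q)$ for some $q\in p+\epsilon B$. The statements on $OP_p$ follow in the same way, using conjugacy. □

Let $u$ be a selection of a monotone map $S$. The function $t\mapsto\langle u(p+t\xi),\xi\rangle$ is nondecreasing, and its derivative is a measure $\mu$ independent of the selection. Define

$$Q_S(p,\xi)=\int_0^1\langle u(p+t\xi)-u(p-t\xi),\xi\rangle\,dt .$$

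For a function $g$ put $Q_g(p,\xi)=g(p+\xi)+g(p-\xi)-2g(p)$. Then $Q_g=Q_{\partial g}$ when $g$ is convex. We have

$$Q_S(p+t\xi,r\xi)=\int(r-|s-t|)_+\,d\mu(s),\qquad r\ge0.\tag{2.2}$$

Consequently,

$$Q_S(p,s\xi)\le sQ_S(p,\xi)\ \ (0\le s\le1),\qquad Q_S(p+t\xi,r\xi)\le Q_S(p,(r+|t|)\xi).\tag{2.3}$$

For $a,a'\in S(p)$, $b\in S(p+\xi)$ and $b'\in S(p-\xi)$, we also get

$$\langle a-a',\xi\rangle\le Q_S(p,\xi)\le\langle b-b',\xi\rangle\le Q_S(p,2\xi).\tag{2.4}$$

The function $Q_S$ is continuous. Indeed, if $(p_k,\xi_k)\to(p,\xi)$, monotonicity forces $\langle u(p_k+t\xi_k),\xi_k\rangle\to\langle u(p+t\xi),\xi\rangle$ whenever $\mu(\{t\})=0$, and bounded convergence applies.

**Definition 3.** A finite convex function $g$ *dominates* $S$ on an open convex set $O$ if $Q_S(p,\xi)\le Q_g(p,\xi)$ whenever $p\pm\xi\in O$. Equivalently, along each line the second derivative of $g$ is at least $\mu$ inside $O$. We omit $O$ when $O=\mathbb R^n$.

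We shall also use the regularization

$$\hat Q_S(p,\xi)=\min\{|\xi|,|\xi|^2\}+\sup_{s\ge1}s^{-2}Q_S(p,s\xi),$$

which satisfies

$$\hat Q_S(p,s\xi)\le s^2\hat Q_S(p,\xi),\qquad s\ge1.\tag{2.5}$$

The next lemma is an elementary inequality of Korn type.

**Lemma 2.** *Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, and let $T:\mathbb R^k\to\mathbb R^n$ be linear with $Q_S(p,Te_i)\le H$ for all $i$. Then there are $c\in\mathbb R^k$ and a skew matrix $K$ such that the monotone map*

$$V(z)=T^{\top}S(p+Tz)-c-Kz$$

*satisfies $|b|_\infty\le27H$ whenever $b\in V(z)$ and $|z|_1\le1/4$. Moreover, $Q_V(z,y)=Q_S(p+Tz,Ty)$.*

**Proof.** For $\sigma=\pm1$ choose $a_i^\sigma\in T^\top S(p+\sigma Te_i/2)$. By (2.4), after subtracting a common vector $c$ we may assume $0\le\sigma(a_i^\sigma)_i\le H$. For $i\ne j$, monotonicity gives

$$\tau(a_i^\sigma)_j+\sigma(a_j^\tau)_i\le2H,\qquad\sigma,\tau=\pm1.$$

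The four left-hand sides add up to zero, so each has absolute value at most $6H$. Put $K_{ji}=(a_i^+)_j-(a_j^+)_i$. Then $b_i^\sigma=a_i^\sigma-\sigma Ke_i/2$ satisfies $|b_i^\sigma|_\infty\le9H$.

Given $b\in V(z)$ with $|z|_1\le1/4$, choose $i,\sigma$ with $\sigma b_i=|b|_\infty$. Then

$$\tfrac14|b|_\infty\le\langle b,\sigma e_i/2-z\rangle\le\langle b_i^\sigma,\sigma e_i/2-z\rangle\le\tfrac{27}4H.$$

The last assertion holds because constant and skew maps do not contribute to $Q$. □

Take $T=4\sqrt n\,rI$. If $Q_S(p,\xi)\le H$ for $|\xi|=4\sqrt n\,r$, we obtain $c_r$ and a skew matrix $K_r$ with

$$|a-c_r-K_r(q-p)|\le7H/r\qquad(|q-p|\le r,\ a\in S(q)).\tag{2.6}$$

**Lemma 3.** *Suppose $Q_S(q,9(p-q))\le H$. If $Q_S(q,\xi)\le H$, then $Q_S(p,\xi/56)\le H$. If $Q_S(p,\xi)\le H$, then $Q_S(q,\xi/56)\le H$.*

**Proof.** By (2.3), both $Q_S(q,8(p-q))$ and $Q_S(p,8(q-p))$ are at most $H$. For the first assertion, apply Lemma 2 at $q$ with $Te_1=\xi$ and $Te_2=8(p-q)$. It gives

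$$Q_S(p,\xi/8)=Q_V(e_2/8,e_1/8)\le7H,$$

and (2.3) concludes. For the second, exchange $p$ and $q$. □

**Lemma 4.** *Let $S$ be a bounded monotone map, and put $m=\epsilon^{-1}\sup_{|\xi|=\epsilon}\hat Q_S(p,\xi)$, where $0<\epsilon\le1/2$. Then*

$$m\le\hat\beta_S(p,\epsilon)\le C\,m\log(1/\epsilon),$$

*with $C$ depending on $n$ and the bound of $S$. In particular,*

$$\theta_S(p)=\sup\{\gamma\in[0,1]:Q_S(p,\xi)=O(|\xi|^{1+\gamma})\text{ as }\xi\to0\},\tag{2.7}$$

*and $Q_S$ may be replaced by $\hat Q_S$ in this formula.*

**Proof.** The first inequality follows from (2.4). For the second, put $M=m/\epsilon\ge1$, so that $Q_S(p,\xi)\le M|\xi|^2$ for $|\xi|\ge\epsilon$. Thus (2.6) holds with error $CMr$ for all $r\ge\epsilon$.

Comparing two radii gives $\|K_r-K_{2r}\|\le CM$, and boundedness of $S$ gives $\|K_r\|\le CM$ for $r\ge1$. Hence $\|K_r\|\le CM\log(1/\epsilon)$, and $\beta_S(p,r)\le CMr\log(1/\epsilon)$ for all $r\ge\epsilon$.

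Finally, since $S$ is bounded and $\gamma\le1$, a bound $O(|\xi|^{1+\gamma})$ passes from $Q_S$ to $\hat Q_S$, and a bound $O(\epsilon^\gamma)$ passes from $\beta_S$ to $\hat\beta_S$. This gives (2.7). □

**Lemma 5.** *If $g$ is finite and convex and $Q_g(p,\xi)=H>0$, then*

$$H/2\le\max\{\langle x-x',\xi\rangle:x,x'\in\partial_Hg(p)\}\le3H.$$

**Proof.** Subtracting an affine function, assume $g\ge0=g(p)$. The support function of $\partial_Hg(p)$ at $\pm\xi$ is $\inf_{t>0}(g(p\pm t\xi)+H)/t$ [12, Theorem XI.2.1.1]. The choice $t=1$ gives the upper bound.

For one of the two signs, $g(p\pm\xi)\ge H/2$. The corresponding quotient is at least $H$ for $t\le1$, and at least $H/2$ for $t\ge1$. The other infimum is nonnegative. □

## 3. Upper bounds coming from a convex envelope

The following inequality is an infinitesimal counterpart of relative Lipschitz continuity, which is used as a hypothesis in [7]. The proof combines Perron's method with a volume argument of Aleksandrov–Bakelman–Pucci type (see [6]).

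**Theorem 1.** *Let $S$ be a monotone map with values in $B$, and let $u$ be a selection of $S$. There is a convex $2n$-Lipschitz function $G$ on $\mathbb R^n$ such that, in the sense of distributions,*

$$2\,\partial_\xi\langle u,\eta\rangle\le\partial_\xi^2G+\partial_\eta^2G\qquad\forall\xi,\eta\in\mathbb R^n.\tag{3.1}$$

*In particular, $G$ dominates $S$.*

**Proof.** Put $\lambda=2n$ and $\Omega=\{|p|<R\}$. Consider first a smooth map $v$ on $\mathbb R^n$ such that $|v|\le1$ on $\Omega$ and $\langle Dv\,\xi,\xi\rangle\ge\kappa|\xi|^2$ for some $\kappa>0$. Let $\mathcal F$ be the family of convex functions $\gamma\le0$ on $\Omega$ satisfying, as distributions,

$$\lambda(\partial_\xi^2+\partial_\eta^2)\gamma\ge2\langle Dv\,\xi,\eta\rangle\qquad\forall\xi,\eta.\tag{3.2}$$

By mollification and Fubini's theorem, (3.2) says that each function $(s,t)\mapsto\gamma(p+s\xi+t\eta)$ has Laplacian at least a prescribed smooth function. Subtracting a local solution of Poisson's equation turns this into subharmonicity. So (3.2) is a local condition, preserved by finite maxima and locally uniform limits.

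For large $M$, the function $M(|p|^2-R^2)$ belongs to $\mathcal F$. Hence $g=\sup\mathcal F$ is finite and convex, and it extends continuously by zero to $\partial\Omega$. An increasing sequence in $\mathcal F$ converges to $g$ on a countable dense set, hence locally uniformly, so $g\in\mathcal F$. The case $\eta=\xi$ of (3.2) shows that $g$ is strongly convex. In particular, $g<0$ in $\Omega$.

We claim that $g(0)\ge-R$. Suppose not, and put

$$w(x)=\max_{p\in\overline\Omega}(\langle x,p\rangle-g(p)).$$

By strong convexity, the maximizer $\nabla w(x)$ is Lipschitz in $x$. For $x\in B$ it lies in $\Omega$, because $-g(0)>R$. At almost every $x\in B$, the map $\nabla w$ has a symmetric derivative $W\ge0$. Fix such an $x$ and put

$$p=\nabla w(x),\qquad N=W^{1/2}Dv(p)W^{1/2}.$$

*Step 1: $\|N\|\ge\lambda$.* Write $W_\delta=W+\delta I$ for $\delta>0$. For small $y$,

$$w(x+y)\le w(x)+\langle p,y\rangle+\tfrac12\langle W_\delta y,y\rangle.$$

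The Fenchel inequality with $y=W_\delta^{-1}z$ gives, for small $z$,

$$g(p+z)\ge g(p)+\langle x,z\rangle+\tfrac12\langle W_\delta^{-1}z,z\rangle.$$

Thus $P(p+z)=g(p)+\langle x,z\rangle+\frac12\langle W_{2\delta}^{-1}z,z\rangle$ touches $g$ strictly from below at $p$.

Suppose $\|N\|<\lambda$, and take $\delta$ small. Then $\|W_{2\delta}^{1/2}Dv\,W_{2\delta}^{1/2}\|<\lambda$ near $p$, so $P$ satisfies (3.2) on a small ball around $p$. For small $t>0$, replacing $g$ by $\max\{g,P+t\}$ on this ball gives a member of $\mathcal F$ that exceeds $g$ at $p$. This is impossible.

*Step 2: $\det(I+N/\lambda)\ge2$.* The symmetric part of $N$ is positive semidefinite, so its principal minors are nonnegative in every orthonormal basis. The claim is clear if $n=1$. Otherwise, let

$$N_2=\begin{pmatrix}a&b+k\\ b-k&d\end{pmatrix}$$

be the compression of $N$ to a plane containing unit vectors $\xi,\eta$ with $\langle N\xi,\eta\rangle=s:=\|N\|$. Put

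$$r_1=\sqrt{(a+d)^2/4+k^2},\qquad r_2=\sqrt{(a-d)^2/4+b^2}.$$

Then $s=r_1+r_2$ and $\det N_2=r_1^2-r_2^2$. Also $2r_2\le\operatorname{tr}N_2$, because $b^2\le ad$. Therefore $s^2\le s\operatorname{tr}N_2+\det N_2$. As $s\ge\lambda$, expansion in principal minors gives

$$\det(I+N/\lambda)\ge1+\lambda^{-1}\operatorname{tr}N_2+\lambda^{-2}\det N_2\ge2.$$

*Step 3: a volume comparison.* The Lipschitz map $F(x)=x+v(\nabla w(x))/\lambda$ sends $B$ into $(1+1/\lambda)B$, and its Jacobian determinant is $\det(I+N/\lambda)$. We have

$$\langle F(x)-F(y),\nabla w(x)-\nabla w(y)\rangle\ge(\kappa/\lambda)|\nabla w(x)-\nabla w(y)|^2.$$

So $F(x)=F(y)$ forces $\nabla w(x)=\nabla w(y)$, and then $x=y$. The area formula now gives $2\le(1+1/(2n))^n<\sqrt e$, a contradiction. This proves the claim. By convexity, $g(p)-g(0)\le|p|$ in $\Omega$.

Apply this with $R=j$ and $v(p)=(1-1/j)u_j(p)+p/j^2$, where $u_j$ is a mollification of $u$ at scale $1/j$. A subsequence of the resulting functions $g_j-g_j(0)$ converges locally uniformly to a convex function bounded above by $|p|$, hence 1-Lipschitz. Multiplying it by $\lambda$ gives $G$ and (3.1).

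To obtain $Q_S\le Q_G$, take $\eta=\xi$, mollify, integrate along lines and use the continuity of $Q_S$. □

We turn a Lipschitz convex function $g$ into an objective as follows. Fix $a_0\in\operatorname{int}D$ and a sufficiently small $t\in(0,1]$, and put

$$h=(tg+\langle a_0,\cdot\rangle)^*.\tag{3.3}$$

Then $\operatorname{dom}h\subset D$, and the solution map of $OP_p$ is $a_0+t\,\partial g$.

**Corollary 1.** *Under (A1)–(A2) there are an objective $h$ and $C=C(n,D)$ such that, for all $p$ and $\epsilon>0$,*

$$\alpha_f(p,\epsilon)\le C\alpha_h(p,\epsilon),\qquad\beta_f(p,\epsilon)\le C\beta_h(p,4\sqrt n\,\epsilon).$$

**Proof.** After scaling, Theorem 1 gives a Lipschitz convex $G$ satisfying (3.1) for the solution map $S$. Define $h$ from $G$ by (3.3).

Let $a\ne a'$ belong to $\epsilon\text{-argmin}(EP_p)$. By (2.1) and (2.4), $\langle a-a',\xi\rangle\le Q_G(p,2\xi)+2\epsilon$ for all $\xi$. Hence some positive multiple $\xi$ of $a-a'$ has $Q_G(p,2\xi)=\epsilon$. Lemma 5 then gives

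$$|a-a'|\le12\operatorname{diam}\partial_\epsilon G(p)\le12t^{-1}\alpha_h(p,\epsilon).$$

Next put $b=\beta_{\partial G}(p,4\sqrt n\,\epsilon)$. By domination and (2.4), inequality (2.6) holds for $r=\epsilon$ with error $Cb$. Test (3.1), for unit vectors $\xi,\eta$, against a mollifier supported in $p+\epsilon B$, and integrate by parts once. The left side is $2\langle K_\epsilon\xi,\eta\rangle+O(b/\epsilon)$, and the right side is $O(b/\epsilon)$. Thus $\|K_\epsilon\|\le Cb/\epsilon$, and (2.6) gives $\beta_S(p,\epsilon)\le Cb$. □

## 4. Two-sided bounds coming from localization

Theorem 1 does not bound $Q_G$ in terms of $Q_S$. The aim of this section is the following result.

**Theorem 2.** *For every monotone map $S$ on $\mathbb R^n$ with values in $B$, there is a convex $C$-Lipschitz function $g$ such that, for all $p,\xi\in\mathbb R^n$ and $0<\epsilon\le1/2$,*

$$Q_g(p,\xi)\le\hat Q_S(p,\xi),\qquad Q_S(p,\xi)\le e^{C\sqrt{\log(1/\epsilon)}}\,Q_g(p,\xi)+\epsilon.\tag{4.1}$$

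The idea is to smooth a dominating function at a given height, which erases its fine structure. We then restore domination by local functions fitted to $S$, and repeat at a much lower height.

Call a monotone map or a convex function *nondegenerate* if $Q(p,s\xi)\to\infty$ as $s\to\infty$, for all $p$ and all $\xi\ne0$.

**Lemma 6.** *Let $S$ be a nondegenerate monotone map, $q\in\mathbb R^n$ and $H>0$. There are a norm $\|\cdot\|'$ and a convex function $G$ on $\mathbb R^n$ such that:*

1. *$Q_S(q,\xi)\le H$ implies $\|\xi\|'\le1$;*
2. *$G(q)=0$, and $G$ is $CH$-Lipschitz for $\|\cdot\|'$;*
3. *$G$ dominates $S$ on $\{p:\|p-q\|'<1/(4n)\}$.*

**Proof.** The set $\{\xi:Q_S(q,\xi)\le H\}$ is a closed star-shaped neighbourhood of $0$ containing no ray from $0$, so it is compact. Choose a square matrix $T$ with columns in this set and with $|\det T|$ maximal. Put $\|Tz\|'=|z|_\infty$. Cramer's rule gives (1).

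The map $V$ of Lemma 2, taken at $q$, has values in $[-27H,27H]^n$ when $|z|_\infty\le1/(4n)$. By the Debrunner–Flor theorem [8], a monotone relation with range in a compact convex set extends to an everywhere defined monotone map with range in that set. Extend the restriction of $V$ in this way, and apply Theorem 1 after scaling. Return to the variable $p=q+Tz$ and subtract a constant. This gives (2) and (3). □

For a finite nondegenerate convex function $g$ and a height $H>0$, let $\|\cdot\|_p$ be the norm with unit ball $\{\xi:Q_g(p,\xi)\le H\}$. These balls are the functional form of the Macbeath regions of convex geometry [10]. By Lemma 3,

$$\|p-q\|_q\le\tfrac19\quad\Longrightarrow\quad\tfrac1{56}\|\cdot\|_q\le\|\cdot\|_p\le56\|\cdot\|_q.\tag{4.2}$$

We smooth $g$ by a logarithmic Laplace transform, as in the entropic barrier of [5].

**Lemma 7.** *There is a smooth convex function $\varphi$ such that, for all $p,\xi$,*

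$$C^{-1}H\|\xi\|_p^2\le\partial_\xi^2\varphi(p)\le CH\|\xi\|_p^2.$$

**Proof.** Fix $p$ and put $Z=\partial_Hg(p)$. By Lemma 5, the width $d=\max_{x,x'\in Z}\langle x-x',\xi\rangle$ lies between $H\|\xi\|_p/2$ and $3H\|\xi\|_p$. In particular, $Z$ has positive volume $|Z|$. Since $g^*$ is supercoercive,

$$\varphi(p)=H\log\int\exp\big((\langle x,p\rangle-g^*(x))/H\big)\,dx$$

is finite and smooth. Moreover, $H\partial_\xi^2\varphi(p)$ is the variance of $\langle x,\xi\rangle$ for the probability density proportional to $e^{-\psi}$, where

$$\psi(x)=(g^*(x)+g(p)-\langle x,p\rangle)/H.$$

The convex function $\psi\ge0$ vanishes at some $x_0$, and $Z=\{\psi\le1\}$. Hence $\{\psi\le s\}\subset x_0+s(Z-x_0)$ for $s\ge1$. It follows that

$$e^{-1}|Z|\le\int e^{-\psi}\le C|Z|,\qquad\int\langle x-x_0,\xi\rangle^2e^{-\psi}\le Cd^2|Z|.$$

So the variance is at most $Cd^2$.

Now shrink $Z$ by the factor $1/3$ towards a maximizer and towards a minimizer of $\langle\cdot,\xi\rangle$. Each copy has probability at least $1/C$, and the values of $\langle\cdot,\xi\rangle$ on the two copies differ by at least $d/3$. So the variance is at least $d^2/C$. □

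**Proposition 1.** *Let $S$ be a nondegenerate monotone map, and let $A,H>0$. Suppose that a convex function $g$ dominates $S$ and satisfies*

$$Q_g\le A\hat Q_S+H/2.\tag{4.3}$$

*Then:*

1. *there is a convex function $\phi$ with $Q_S-CH\le Q_\phi\le CA\hat Q_S$;*
2. *for every $L\ge1$, there is a convex function $\tilde g$ dominating $S$ with*
$$Q_{\tilde g}\le C(A+L)\hat Q_S+H/(2L).$$

**Proof.** Since $g$ dominates $S$, it is nondegenerate. Let $\|\cdot\|_p$ and $\varphi$ be as above. If $\|\xi\|_p\ge1$, then $Q_g(p,\xi)\ge H$, and (4.3) gives

$$H\le Q_g(p,\xi)\le2A\hat Q_S(p,\xi).\tag{4.4}$$

By (2.5), it follows that for all $p,\xi$,

$$H\min\{1,\|\xi\|_p^2\}\le2A\hat Q_S(p,\xi).\tag{4.5}$$

*Step 1: $Q_\varphi\le CA\hat Q_S$.* Fix $p$ and $\xi\ne0$, and put $\rho(t)=1/\|\xi\|_{p+t\xi}$. By (2.3), $\rho$ is 1-Lipschitz. Lemma 7 gives

$$Q_\varphi(p,\xi)\le C\int_{-1}^1H\rho(t)^{-2}\,dt.$$

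If $\rho(0)\ge2$, the integral is at most $8H\|\xi\|_p^2$, and (4.5) applies.

Suppose $\rho(0)<2$, so that $\rho<3$ on $[-1,1]$. Let $\nu$ be the second derivative of $t\mapsto g(p+t\xi)$. By (2.2),

$$H=\int(\rho(t)-|s-t|)_+\,d\nu(s).$$

For fixed $s$, the function $t\mapsto(\rho(t)-|s-t|)_+/\rho(t)^2$ is at most $2/\rho(s)$ when $|t-s|\le\rho(s)/2$, and at most $\rho(s)/|t-s|^2$ otherwise. Its integral is therefore at most 6. By Fubini's theorem, (4.4) and (2.5),

$$\int_{-1}^1H\rho(t)^{-2}dt\le6\nu([-4,4])\le6Q_g(p,5\xi)\le300A\hat Q_S(p,\xi).$$

*Step 2: restoring domination.* By (4.2), the norms $9n\|\cdot\|_p$ form a slowly varying metric. Hörmander's theorem [13, Theorem 1.4.10] provides a locally finite cover of $\mathbb R^n$ by sets

$$O_j=\{p:\|p-q_j\|_{q_j}<1/(9n)\},$$

with overlap at most $C$. It also provides a smooth partition of unity $\chi_j\ge0$, with $\chi_j$ compactly supported in $O_j$, such that

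$$|\partial_\xi\chi_j(p)|\le C\|\xi\|_p,\qquad|\partial^2_\xi\chi_j(p)|\le C\|\xi\|_p^2.$$

Let $\|\cdot\|_j'$ and $G_j$ be given by Lemma 6 at $q_j$, with height $H$. Since $Q_S\le Q_g$, we have $\|\cdot\|'_j\le\|\cdot\|_{q_j}$. Hence $G_j$ dominates $S$ on $O_j$, and $\Psi=\sum_j\chi_jG_j$ satisfies $|\Psi|\le CH$.

Along a line $t\mapsto p+t\xi$, we have the identity of measures

$$\Psi''=\sum_j\chi_jG_j''+\mathcal E,\qquad \mathcal E=\sum_j(2\chi_j'G_j'+\chi_j''G_j).$$

By (4.2) and Lemmas 6 and 7,

$$|\mathcal E|\le CH\|\xi\|_{p+t\xi}^2\le C_1\varphi''$$

for a constant $C_1=C_1(n)$. Put $\phi=C_1\varphi$ and $\tilde g=\phi+\Psi$. On every line,

$$\sum_j\chi_jG_j''\le\tilde g''\le2\phi''+\sum_j\chi_jG_j''.\tag{4.6}$$

The left-hand side is at least the measure $\mu$ of $S$ on that line. Thus $\tilde g$ is convex and dominates $S$. In particular, $Q_S\le Q_{\tilde g}\le Q_\phi+CH$. Together with Step 1, this proves (1).

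*Step 3: the upper bound for $\tilde g$.* If $\|\xi\|_p\ge56^{-2}$, then Step 1 and (4.5) give

$$Q_{\tilde g}(p,\xi)\le Q_\phi(p,\xi)+CH\le CA\hat Q_S(p,\xi).$$

Suppose $0<\|\xi\|_p<56^{-2}$. Let $J$ be the set of $j$ such that $O_j$ contains a point $p_j\in[p-\xi,p+\xi]$. For $j\in J$, the norms at $p$ and $q_j$ agree within a factor $56^2$. Bounded overlap and a comparison of volumes show that $J$ has at most $C$ elements. Also $\|\xi\|_j'\le1$ for $j\in J$.

We have $Q_S(q_j,9(p_j-q_j))\le H$, because $g$ dominates $S$. By Lemmas 3 and 6, $Q_S(p_j,\eta)\le H$ implies $\|\eta\|_j'\le56$. Taking $s=57/\|\xi\|_j'$, we get

$$H<Q_S(p_j,s\xi)\le Q_S(p,(s+1)\xi)\le(58/\|\xi\|_j')^2\,\hat Q_S(p,\xi).$$

Therefore

$$\sum_{j\in J}Q_{G_j}(p,\xi)\le CH\sum_{j\in J}\|\xi\|_j'\le C\sqrt{H\hat Q_S(p,\xi)}\le CL\hat Q_S(p,\xi)+\frac H{2L}.$$

Now (2) follows from (4.6) and Step 1. □

The essential feature of Proposition 1 is that the factor $L$ gained in the height is added to $A$, rather than multiplied by it.

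**Proof of Theorem 2.** Let $\omega(p)=\sqrt{1+|p|^2}$ and $S'=S+\nabla\omega$. This map is nondegenerate and has values in $2B$. Since $0\le Q_\omega(p,\xi)\le2\min\{|\xi|,|\xi|^2\}$, we have $Q_S\le Q_{S'}$ and $\hat Q_{S'}\le3\hat Q_S$.

By Theorem 1, $S'$ is dominated by a convex function $G$ with

$$Q_G(p,\xi)\le8n|\xi|\le C\hat Q_{S'}(p,\xi)+\tfrac12.$$

This is (4.3) with $H=1$.

Fix an integer $k\ge1$, and apply Proposition 1(2) $k$ times with $L=2^k$. Each application replaces $A$ by at most $2C\max\{A,2^k\}$ and divides $H$ by $2^k$. We reach (4.3) with $H=2^{-k^2}$ and $A\le C^k$. Proposition 1(1) then gives a convex function $\phi_k$ with

$$Q_S-C2^{-k^2}\le Q_{\phi_k}\le C_0^k\hat Q_S,\qquad C_0=C_0(n).$$

Subtract affine functions so that $\phi_k\ge0=\phi_k(0)$, and put

$$g=\sum_{k\ge1}(2C_0)^{-k}\phi_k.$$

Since $\phi_k(p)\le Q_{\phi_k}(0,p)\le3C_0^k|p|$, the series converges to a convex 3-Lipschitz function. It satisfies $Q_g\le\hat Q_S$ and, for every $k$,

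$$Q_S\le(2C_0)^kQ_g+C2^{-k^2}.$$

The least $k\ge1$ with $C2^{-k^2}\le\epsilon$ is at most $C\sqrt{\log(1/\epsilon)}$. This gives (4.1). □

## 5. Relationship between equilibrium and optimization problems

We begin with an estimate that is uniform in the parameter.

**Theorem 3.** *Under (A1)–(A2) there are an objective $h$ and $C=C(n,D)$ such that*

$$\big|\log\hat\beta_f(p,\epsilon)-\log\hat\beta_h(p,\epsilon)\big|\le C\sqrt{\log(1/\epsilon)}\qquad\forall p\in\mathbb R^n,\ 0<\epsilon\le\tfrac12.$$

**Proof.** Let $S$ be the solution map, multiplied by a positive constant so that its values lie in $B$. This changes $\hat\beta$ by a bounded factor. Take $g$ from Theorem 2 and define $h$ by (3.3).

For $|\xi|=\epsilon$, (2.5) and (4.1), used with $\epsilon^2$, give

$$\hat Q_{\partial g}(p,\xi)\le2\hat Q_S(p,\xi),\qquad\hat Q_S(p,\xi)\le e^{C\sqrt{\log(1/\epsilon)}}\,\hat Q_{\partial g}(p,\xi).$$

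Apply Lemma 4 to both maps. □

This estimate does not distinguish nonuniqueness from very slow convergence. A correction of the objective does so, without changing the orders.

**Theorem 4.** *Let $D\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $f$ satisfy (A1)–(A2). There is an objective $h$ such that, for every $p\in\mathbb R^n$:*

1. *$EP_p$ is well-posed if and only if $OP_p$ is well-posed;*
2. *$\theta_f(p)=\theta_h(p)$.*

**Proof.** Let $S$ and $g$ be as in the previous proof, and let $G$ be given by Theorem 1. By (2.7) and (4.1), we have $\theta_{\partial g}=\theta_S$.

If $S(p)$ is a singleton, closedness of the graph gives $\beta_S(p,\epsilon)\to0$, and hence $\hat\beta_S(p,\epsilon)\to0$. By Lemma 4, $Q_g(p,\xi)=o(|\xi|)$, which means that $g$ is differentiable at $p$.

The points where $S$ is multivalued form the union of the compact sets

$$F_m=\{p:|p|\le m,\ \operatorname{diam}S(p)\ge1/m\},\qquad m\ge1.$$

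Discard the empty ones, and put $d_m=\operatorname{dist}(\cdot,F_m)$. By [16, Chapter VI, Theorem 2], there is a function $\Delta$ comparable to $d_m$, smooth off $F_m$, whose derivatives of order $k$ are $O(d_m^{1-k})$. Smoothly truncating $\Delta^2$ gives a $C^{1,1}$ function $\sigma$. It is comparable to $\min\{1,d_m^2\}$, smooth off $F_m$, and constant outside a bounded set.

With a mollifier $\chi$ supported in $B$, define

$$\psi_m(p)=\int G(p+\sigma(p)y)\chi(y)\,dy+M_m\,\omega(p),$$

where $\omega(p)=\sqrt{1+|p|^2}$. Since $G$ is convex and $2n$-Lipschitz, the second difference of the integral is at least $-2n|Q_\sigma|$. The Hessian of $\sigma$ is bounded and compactly supported, so $2n|Q_\sigma|\le M_mQ_\omega$ for large $M_m$. With this choice, $\psi_m$ is convex and Lipschitz.

If $p\in F_m$, then $\sigma(p+\xi)=O(|\xi|^2)$, and so

$$Q_{\psi_m}(p,\xi)\ge Q_G(p,\xi)-O(|\xi|^2)\ge Q_S(p,\xi)-O(|\xi|^2).$$

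By (2.4), $\psi_m$ is not differentiable at $p$.

Off $F_m$, differentiate the integral once through $G$ and once through the kernel. This bounds the Hessian of $\psi_m$ by a constant multiple of $1+d_m^{-2}$. Use this bound when $|\xi|\le d_m(p)/2$, and the Lipschitz bound otherwise. After multiplying $\psi_m$ by a positive constant and adding a constant, we may assume that it is 1-Lipschitz, vanishes at $0$, and satisfies

$$Q_{\psi_m}(p,\xi)\le\min\{2|\xi|,\ (1+d_m(p)^{-2})|\xi|^2\}\qquad(p\notin F_m).\tag{5.1}$$

Put $\psi=\sum_m2^{-m}\psi_m$. This convex function is not differentiable at any point of $\bigcup_mF_m$. By (5.1) and dominated convergence, it is differentiable at every other point. Hence $\partial(g+\psi)(p)$ is a singleton exactly when $S(p)$ is. Defining $h$ from $g+\psi$ by (3.3), we obtain (1).

Since $Q_{g+\psi}\ge Q_g$, formula (2.7) gives $\theta_h\le\theta_f$. So there is equality where $\theta_f=0$.

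Suppose $\theta_f(p)>0$. Then $\beta_S(p,r)\le Mr^\gamma$ for all $r>0$, with some $M,\gamma>0$. Since $\beta_S(p,d_m(p))\ge1/m$, we get $d_m(p)\ge(Mm)^{-1/\gamma}$. Consequently $\sum_m2^{-m}d_m(p)^{-2}<\infty$, and (5.1) gives $Q_\psi(p,\xi)=O(|\xi|^2)$. By (2.7), adding $\psi$ does not change the order at $p$. This proves (2). □

Thus the pair formed by the ill-posed set and the order function of a problem satisfying (A1)–(A2) always occurs in convex minimization. Any structural theorem about such pairs for convex functions, for instance the description of nondifferentiability sets in [19], therefore applies to equilibrium problems.

The following matrix game shows that the cap $\gamma\le1$ in Definition 2 is needed.

**Example 1.** Let $D=[-1,1]^2$ and $f(a,b)=a_1b_2-a_2b_1$. Then $a\in S(p)$ exactly when $p-(-a_2,a_1)$ is normal to $D$ at $a$. Let

$$R_0=\{p_1\ge-1,\ p_2\ge1\},$$

and let $R_1,R_2,R_3$ be its successive rotations by a right angle. On the interior of each $R_i$ the map $S$ is constant, so the uncapped order is infinite. On each half-line $R_i\cap R_{i+1}$, with indices modulo 4, the problem is ill-posed.

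Suppose an objective $h$ were ill-posed on these half-lines and had uncapped order above 1 on these interiors. Then $\nabla h^*$ would have zero derivative there, so $h^*$ would equal an affine function $\ell_i$ on $R_i$. Convexity and nondifferentiability along $R_0\cap R_1$ give

$$\ell_1(p)-\ell_0(p)=c(-1-p_1),\qquad c>0.$$

Hence $\ell_1(0)<\ell_0(0)$. Likewise $\ell_{i+1}(0)<\ell_i(0)$ for every $i$ modulo 4, which is absurd.

Finally, define $\theta^{opt}$ as $\theta$ in Definition 2, with $\alpha$ in place of $\beta$.

**Corollary 2.** *Let $f,h$ be as in Theorem 4, and let $\theta=\theta_f(p)$. Then*

$$\min\{\theta_h^{opt}(p),\tfrac12\}=\frac{\theta}{1+\theta}\le\theta_f^{opt}(p)\le\theta.$$

**Proof.** For both problems, (2.1) gives $\alpha(p,\epsilon)\le\beta(p,r)+2\epsilon/r$. Take $r=\epsilon^{1/(1+\gamma)}$ with $0\le\gamma<\theta$. This shows that both $T_{opt}$-orders are at least $\theta/(1+\theta)$. The inclusion $E_p(\epsilon)\subset(\epsilon\operatorname{diam}D)\text{-argmin}(EP_p)$ gives $\theta_f^{opt}(p)\le\theta$.

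Suppose $\alpha_h(p,\epsilon)=O(\epsilon^\gamma)$ with $0<\gamma\le1/2$. If $H=Q_{h^*}(p,\xi)>0$, Lemma 5 gives $H/2\le|\xi|\,\alpha_h(p,H)$. Hence $Q_{h^*}(p,\xi)=O(|\xi|^{1/(1-\gamma)})$. By (2.7), $\theta\ge\gamma/(1-\gamma)$, which proves the equality. □

**Example 2.** On $D=[-1,1]$, the bifunctions $(b^2-a^2)/2$ and $a(b-a)$ have the same solution map, with $\theta(0)=1$. Their $T_{opt}$-orders at $0$ are $1/2$ and $1$. So both bounds in Corollary 2 are attained, and the $T_{opt}$-order is not determined by the solution map.

We do not know whether the factor $\exp(C\sqrt{\log(1/\epsilon)})$ in Theorem 2 can be replaced by a constant.
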